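# Querying Priced Information with Two Predicates: a Short Proof of the Randomized Bound

Claude

*Autonomous unpublished manuscript*

A conjunctive query with two expensive predicates can be modelled by a bipartite graph whose vertices have known nonnegative costs and hidden truth values. For one processor and any $0\le\varepsilon\le1-\sqrt2/2$, Carmo, Feder, Kohayakawa, Laber, Motwani, O'Callaghan, Panigrahy and Thomas gave a cubic time randomized algorithm that pays at most $2-\varepsilon$ times the optimum in expectation, and at most $1+1/(1-\varepsilon)$ times the optimum in every execution.

We prove this theorem with a simpler algorithm and a single exchange argument. The algorithm multiplies the costs in one vertex class by a random number and computes one minimum vertex cover. The proof works for all $0\le\varepsilon\le1/2$. It therefore attains the optimal expected ratio $3/2$, which answers the two-predicate case of a question of those authors.

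Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.2.4 [**Database Management**]: Systems—*Query processing*

Additional Key Words and Phrases: Competitive analysis, randomized algorithms, vertex cover

## 1. INTRODUCTION

Suppose that a database relation consists of pairs (image, document), and that a query asks for the pairs in which both entries pass an expensive test. An image may occur in many pairs. If it fails its test, all these pairs are rejected at once. If it passes, the documents must still be tested, and their results may show that testing the image was unnecessary. The order of the tests thus determines the cost of the query.

This problem is analyzed in [Carmo et al. 2007]. With two predicates and one processor, deterministic algorithms can guarantee twice the optimal cost and no less. We take the main theorem of that paper to be that randomization beats this factor of 2, and our purpose is to give it a short proof.

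### 1.1 Problem Statement

We keep the terminology of [Carmo et al. 2007]. An instance $\mathcal I=(G,\delta,\gamma)$ of the *sequential Dynamic $k$-partite Ordering problem*, $\mathsf{sD}k\mathsf O$, consists of a $k$-partite $k$-uniform hypergraph $G$ with vertex classes $V_1,\dots,V_k$, truth values $\delta\colon V(G)\to\{0,1\}$, and costs $\gamma\colon V(G)\to\mathbb R_{\ge0}$. Vertices stand for attribute values and edges for tuples. We write $\gamma(X)=\sum_{v\in X}\gamma(v)$.

An algorithm is given $G$ and $\gamma$. It learns $\delta(v)$ by *evaluating* $v$, at cost $\gamma(v)$, and it has to determine the value $\prod_{v\in e}\delta(v)$ of every edge $e$. A set of vertices whose truth values suffice for this is an *evaluation*. Thus $\mathsf E$ is an evaluation exactly when each edge has a false vertex in $\mathsf E$ or is contained in $\mathsf E$.

A *cover* is a set of vertices that meets every edge. Every evaluation is a cover. When $k=2$, we write $\Gamma(X)$ for the set of vertices with a neighbor in $X$.

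### 1.2 Measuring Performance

Let $\mathrm{opt}(\mathcal I)$ be the least cost of an evaluation. The *deficiency* of an evaluation $\mathsf E$ is $\gamma(\mathsf E)/\mathrm{opt}(\mathcal I)$, where $0/0$ is read as $1$. The deficiency of an algorithm is the supremum, over all instances, of the expected deficiency of the set it evaluates. The instance is fixed before any random choice is made. As in [Carmo et al. 2007], arithmetic operations and the drawing of a uniform random number take unit time.

### 1.3 Statement of Results

THEOREM 1.1. *For every $0\le\varepsilon\le1/2$ there is a randomized algorithm $\mathcal S_\varepsilon$ for* $\mathsf{sD2O}$, *with time complexity $O(|V(G)|^3)$, whose cost on every instance $\mathcal I$ is*

(a) *at most $(2-\varepsilon)\,\mathrm{opt}(\mathcal I)$ in expectation, and*

(b) *at most $\bigl(1+\frac1{1-\varepsilon}\bigr)\,\mathrm{opt}(\mathcal I)$ in every execution.*

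For $\varepsilon\le1-\sqrt2/2$, these are the guarantees of Theorems 2.9 and 2.10 of [Carmo et al. 2007], with the same running time. Section 4 of that paper asks whether deficiency $(k+1)/2$ can be achieved, and leaves this open even for $k=2$ with exponential time. Taking $\varepsilon=1/2$ settles the case $k=2$.

The whole proof of Theorem 1.1 is in Section 2.3, which can be read on its own. Its only outside ingredient is a cubic time minimum cut algorithm, needed just for the running time. Section 2.1 shows that the bounds are optimal. For completeness, Section 2.2 proves the known deterministic bound for general $k$ by a standard method. We do not treat the distributed versions of the problem.

### 1.4 Related Work

The competitive analysis of priced information goes back to [Charikar et al. 2002]. The scheme of evaluating a cover and then the neighbors of its true vertices comes from [Laber et al. 2002] and [Carmo et al. 2007]. The latter paper also has the idea of choosing a cover under modified costs.

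The only earlier proof of the randomized bound that we know is that of Carmo et al., whose paper extends [Laber et al. 2004]. Their algorithm finds a minimum cover, reweights the graph according to that cover, and finds a second cover. It then tests the second against the first and, depending on the outcome, chooses between them with a tuned probability. The analysis uses three lemmas, a reformulation as an integer linear system, and a combination of three lower bounds on the optimum. Our algorithm needs one cover and no test. Its analysis has one lemma, in which truth values play no part.

Scaling the costs of one vertex class gives a classical parametric minimum cut problem [Gallo et al. 1989]. The bound $\sum_i t_i\gamma(Z_i)\le\gamma(\Gamma(X))$ inside our lemma is a version of a known property of the breakpoints of such problems, from the theory of lexicographically optimal flows and polymatroid bases [Megiddo 1974; Fujishige 1980]. We derive it directly and use none of that theory.

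Vertex covers are also central to querying uncertain intervals. For sorting, [Halldórsson and de Lima 2020] obtain randomized ratios of $3/2$ for uniform costs and about $1.77$ for arbitrary costs. For orienting bipartite graphs, [Bampis et al. 2021] obtain $4/3$ when the hidden values are independent and have known distributions. These results concern different models and do not give Theorem 1.1.

## 2. THE SEQUENTIAL CASE

We first record what cannot be achieved and what deterministic algorithms achieve. We then present and analyze the randomized algorithm.

### 2.1 Lower Bounds

Parts (i) and (ii) below are from [Carmo et al. 2007]. Part (iii) shows that bound (a) of Theorem 1.1 cannot be lowered while (b) is kept.

THEOREM 2.1. *The following hold regardless of running time.*

(i) *Every deterministic algorithm for $\mathsf{sD}k\mathsf O$ has deficiency at least $k$.*

(ii) *Every randomized algorithm for $\mathsf{sD2O}$ has deficiency at least $3/2$.*

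(iii) *For $0\le\varepsilon\le1/2$, every randomized algorithm for $\mathsf{sD2O}$ that satisfies* (b) *on all instances has deficiency at least $2-\varepsilon$.*

PROOF. Let $G$ consist of one edge. For (i), use unit costs and answer "true" to the first $k-1$ evaluations and "false" to the last. For (ii), use unit costs and note that some endpoint is evaluated first with probability at least $1/2$. Make that endpoint true and the other false.

For (iii), let the endpoints $u$ and $v$ cost $1$ and $c>1/(1-\varepsilon)$, respectively. Starting with $v$ violates (b) when $v$ is true and $u$ is false, so the algorithm starts with $u$. When $u$ is true and $v$ is false, it pays $1+c$ while the optimum is $c$. Now let $c$ decrease to $1/(1-\varepsilon)$. □

### 2.2 The Deterministic Bound

The algorithm in this section is Algorithm $\mathcal P$ of [Carmo et al. 2007]. We phrase its analysis as a local ratio argument [Bar-Yehuda and Even 1985], a technique also used for queries in [Halldórsson and de Lima 2020].

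THEOREM 2.2 [Carmo et al. 2007]. *There is a deterministic algorithm for $\mathsf{sD}k\mathsf O$ with deficiency $k$ and time complexity $O(k|E(G)|\log|V(G)|)$.*

PROOF. Keep residual costs $\rho$, initially equal to $\gamma$, and take the edges one at a time. While the value of the current edge is unknown, let $U$ be the set of its unevaluated vertices. Subtract $\lambda=\min_{v\in U}\rho(v)$ from every residual cost in $U$, and evaluate a vertex of $U$ whose residual cost is now zero.

An optimal evaluation $D$ meets $U$, since the other vertices of the edge do not determine its value. Hence each step lowers $\rho(D)$ by at least $\lambda$, and lowers $\rho(V(G))$ by at most $k\lambda$. Residual costs stay nonnegative and vanish on evaluated vertices, so the algorithm pays at most $k\sum\lambda\le k\gamma(D)$.

The subtractions preserve the order within $U$. It is therefore enough to sort each edge once and apply its subtractions together at the end. With $\rho$ stored in a balanced search tree, this takes time $O(k\log|V(G)|)$ per edge. □

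### 2.3 A Randomized Algorithm for the Bipartite Case

Let $G$ be a bipartite graph. For $t>0$, call a cover *$t$-minimum* if, among all covers $C$, it minimizes

$$\gamma_t(C)=t\,\gamma(C\cap V_1)+\gamma(C\cap V_2).$$

The single edge of Section 2.1 shows what an algorithm has to do. Between choices of similar cost it must be unpredictable, but it must avoid a choice that is much dearer than the alternative. A random $t$ from a bounded range meets both requirements. Put $s=1/(1-\varepsilon)$, so that $1\le s\le2$.

> **Algorithm** $\mathcal S_\varepsilon(G,\delta,\gamma)$
>
> (1) Draw $y$ uniformly from $[0,s]$ and let $t\leftarrow\max\{y,1/s\}$.
>
> (2) Compute a $t$-minimum cover $C$.
>
> (3) Evaluate $C$, and then the unevaluated neighbors of the true vertices of $C$.

The result is an evaluation, because each edge has an endpoint in $C$, and if that endpoint is true then the other one is evaluated too.

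Step 2 is one minimum cut computation. Join a source to each $u\in V_1$ with capacity $t\gamma(u)$, join each $v\in V_2$ to a sink with capacity $\gamma(v)$, and direct the edges of $G$ from $V_1$ to $V_2$ with infinite capacity. A set of finite-capacity arcs separates the source from the sink exactly when the corresponding vertices form a cover. The running time is therefore $O(|V(G)|^3)$ [Karzanov 1974].

#### 2.3.1 *Algorithm Analysis*

The following lemma charges what $C$ spends inside a set to the neighborhood of that set.

LEMMA 2.3. *Let $t$ be a random variable with values in $[1/s,s]$ such that*

$$\mathbb P(t\le x)\le x/s\qquad\text{for all }x\in[1/s,s],\tag{1}$$

*and let $C$ be a $t$-minimum cover. Then $\mathbb E[\gamma(C\cap X)]\le\gamma(\Gamma(X))/s$ for every fixed $X\subseteq V_1$.*

PROOF. Let $C_1,\dots,C_m$ be the covers that are $x$-minimum for some $x\in[1/s,s]$, and let $t_i$ be the largest such $x$ for $C_i$. (It exists because being $x$-minimum is a closed condition on $x$.) Number the covers so that $t_1\ge\dots\ge t_m$, and put

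$$Z_i=(X\cap C_i)-(C_1\cup\dots\cup C_{i-1}),\qquad N_i=\Gamma(Z_i)-C_i.$$

Replacing $Z_i$ by $N_i$ in $C_i$ leaves a cover. Since $C_i$ is $t_i$-minimum, we get $t_i\gamma(Z_i)\le\gamma(N_i)$.

For $j<i$, the cover $C_j$ misses $Z_i$, so it contains $N_i$. It misses $N_j$ by definition. Hence $N_1,\dots,N_m$ are pairwise disjoint subsets of $\Gamma(X)$.

Finally, every vertex of $C\cap X$ lies in some $Z_i$. A vertex of $Z_i$ can belong to $C$ only if $C=C_j$ with $j\ge i$, and then $t\le t_j\le t_i$. Therefore

$$\mathbb E[\gamma(C\cap X)]\le\sum_i\mathbb P(t\le t_i)\,\gamma(Z_i)\le\frac1s\sum_i t_i\gamma(Z_i)\le\frac1s\sum_i\gamma(N_i)\le\frac{\gamma(\Gamma(X))}s.\qquad\square$$

PROOF OF THEOREM 1.1. Fix an optimal evaluation $D$. It is a cover, and it contains every neighbor of a true vertex. So the algorithm evaluates a subset of $C\cup D$ and pays at most

$$\gamma(D)+\gamma(C-D).\tag{2}$$

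For (b), observe that

$$\min\{1,t\}\,\gamma(C)\le\gamma_t(C)\le\gamma_t(D)\le\max\{1,t\}\,\gamma(D).$$

As $1/s\le t\le s$, this gives $\gamma(C)\le s\gamma(D)$, and (2) is at most $(1+s)\gamma(D)$.

For (a), we check that both $t$ and $1/t$ satisfy (1). For $t$, it holds with equality. For $1/t$, it is trivial at $x=s$, and for $1/s\le x<s$ we have

$$\mathbb P(1/t\le x)=\mathbb P(y\ge1/x)=1-\frac1{sx}\le\frac xs,$$

because $s\le2\le x+1/x$.

Dividing $\gamma_t$ by $t$ shows that $C$ is $(1/t)$-minimum when the two classes are interchanged. Thus Lemma 2.3 applies to subsets of either class. Apply it to $V_1-D$ and to $V_2-D$. Since $D$ is a cover, their neighborhoods lie in $D\cap V_2$ and $D\cap V_1$, respectively, and so

$$\mathbb E[\gamma(C-D)]\le\frac{\gamma(D\cap V_2)+\gamma(D\cap V_1)}s=(1-\varepsilon)\,\gamma(D).$$

Together with (2), this proves (a). □

*Remark.* In the range of $\varepsilon$ treated in [Carmo et al. 2007], one fair coin can replace Step 1. Let $t$ be $s$ or $1/s$ with equal probability. Then $t$ and $1/t$ have the same distribution, and (1) holds exactly when $1/2\le1/s^2$, that is, when $\varepsilon\le1-\sqrt2/2$.

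## 3. OPEN PROBLEMS

Our argument leaves two questions unanswered.

—Can a randomized algorithm for $\mathsf{sD}k\mathsf O$ achieve deficiency $(k+1)/2$ when $k\ge3$? This is the remaining part of the question of Carmo et al. Our bound (2) is special to $k=2$, where every vertex evaluated after the cover is unavoidable.

—The algorithm of Section 2.2 settles each tuple as it arrives, whereas $\mathcal S_\varepsilon$ needs the whole graph. What is the best deficiency of a randomized algorithm for $\mathsf{sD2O}$ that must settle each edge before seeing the next?
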